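# The Price of Changing the Rules: The Tractability Frontier of the Logic for ATL Model Building

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Logic for ATL Model Building ($\mathsf{LAMB}$) extends Alternating-time Temporal Logic with nominals and with updates that change valuations, redirect transitions and create states. Its model checking problem was claimed to be P-complete. We show that it is PSPACE-complete, already over one fixed model with two states, so the claim fails unless P = PSPACE. We then determine where polynomial time does hold. We assign to each formula a dependency pattern, and to each pattern a width. Model checking is P-complete for every non-empty class of patterns of bounded width. Under the Exponential Time Hypothesis, it is not in polynomial time for any class of unbounded width. For each pattern of width $k\geq 1$, time $|M|^{k+1}\mathrm{poly}(|\varphi|)$ suffices, and this exponent is optimal under the Strong Exponential Time Hypothesis. Finally, for any fixed finite sets of agents and actions, the arrow fragment of $\mathsf{LAMB}$, which has width $0$, is as expressive as the full logic. This refutes a conjecture of Galimullin, Gladyshev, Mittelmann and Motamed. Any translation into that fragment has an at least exponential worst-case blow-up.

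## 1 Introduction

The rules of a multi-agent system are often revised after the system has been built, for instance when a norm is introduced or a protocol is repaired. A designer then needs to know what the agents could achieve after a proposed revision. Alternating-time Temporal Logic ($\mathsf{ATL}$) [1] describes strategic abilities in a fixed model. Galimullin, Gladyshev, Mittelmann and Motamed [10] added nominals to it, obtaining $\mathsf{HATL}$. They then added three kinds of local update, obtaining the *Logic for ATL Model Building* ($\mathsf{LAMB}$).

Their main result states that $\mathsf{LAMB}$ is more expressive than $\mathsf{ATL}$ and still has a P-complete model checking problem [10, Theorem 5.1]. They also conjecture that $\mathsf{LAMB}$ is strictly more expressive than its fragment $\mathsf{ALAMB}$, whose only updates redirect transitions.

The polynomial bound does not hold in this generality unless P = PSPACE. A substitution records a truth value computed at the current state. Inside a strategic operator, different states therefore produce different updated models, and nesting produces exponentially many. We replace the P-completeness statement by a classification, and we show that its tractable side has all the expressive power of the logic.

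1. **The full logic.** Model checking $\mathsf{LAMB}$ is PSPACE-complete (Theorem 5.1).
2. **The frontier.** We introduce the *pattern* of a formula and its *width*. A non-empty class of patterns has a P-complete model checking problem if its width is bounded. Otherwise it has no polynomial algorithm, assuming the Exponential Time Hypothesis (ETH). For every single pattern of width $k\geq1$, the best exponent of the model size is $k+1$, assuming the Strong Exponential Time Hypothesis (SETH). This is our main result (Theorem 5.5).
3. **Expressivity.** For fixed agents and actions, $\mathsf{LAMB}$ and $\mathsf{ALAMB}$ are equally expressive (Theorem 4.1). Every $\mathsf{ALAMB}$ formula has width $0$. However, some formulas of width $1$ have only exponentially longer equivalents in $\mathsf{ALAMB}$ (Theorem 4.5).

## 2 Strategic Abilities and Model Updates

We recall the framework of [10].

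### 2.1 Models

Let $Agt$ and $Act$ be non-empty finite sets of agents and actions. Let $Prop$ and $Nom$ be disjoint countably infinite sets of variables and nominals. Elements of $Act^{Agt}$ are called *profiles*.

**Definition 2.1 (Model).** A *model* is a tuple $M=\langle S,\tau,L\rangle$, where $S$ is a non-empty finite set of states, $\tau:S\times Act^{Agt}\to S$, and $L:Prop\cup Nom\to 2^S$. A nominal holds in at most one state, which it *names*. Every state has a name, but a nominal need not name a state. The set $True(s)$ of variables and nominals true at $s$ is finite. The *size* of $M$ is
$$|M|=|Agt|+|Act|+|S|+|S|\cdot|Act|^{|Agt|}+\sum_{s\in S}|True(s)|.$$

For a coalition $C\subseteq Agt$ and $Z\subseteq S$, let $Pre_C(Z)$ be the set of states $s$ for which there is $A_C\in Act^C$ such that $\tau(s,B)\in Z$ for all profiles $B$ extending $A_C$.

### 2.2 Syntax and Semantics

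**Definition 2.2 (Syntax).** Formulas and updates of $\mathsf{LAMB}$ are given by
$$\begin{aligned}
\varphi::={}&\top\mid\bot\mid p\mid\alpha\mid @_\alpha\varphi\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle\!\langle C\rangle\!\rangle\mathsf X\varphi\mid\langle\!\langle C\rangle\!\rangle\varphi\,\mathsf U\,\varphi\mid\langle\!\langle C\rangle\!\rangle\varphi\,\mathsf R\,\varphi\mid[\pi]\varphi,\\
\pi::={}&(p_\alpha:=\varphi)\mid\alpha\xrightarrow{A}\beta\mid\oplus\alpha,
\end{aligned}$$
where $A$ is a profile. The three updates are called *substitution*, *arrow update* and *state creation*. The fragment $\mathsf{HATL}$ has no updates, $\mathsf{SLAMB}$ has only substitutions, and $\mathsf{ALAMB}$ has only arrow updates.

State creation is written as a circled nominal in [10]. Formulas whose main operator is $\langle\!\langle C\rangle\!\rangle$ are *strategic*. We use the usual Boolean abbreviations, as well as $\mathsf F\varphi=\top\mathsf U\varphi$, $\mathsf G\varphi=\bot\mathsf R\varphi$ and $[\pi_1;\dots;\pi_n]=[\pi_1]\cdots[\pi_n]$. The number of symbols in $\varphi$ is $|\varphi|$. We also write
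$$\mathrm{if}(\theta,\varphi,\psi)=(\theta\wedge\varphi)\vee(\neg\theta\wedge\psi),$$
$$\mathsf{Fix}^0_C(\psi,\chi)=\langle\!\langle C\rangle\!\rangle\psi\,\mathsf U\,\chi,\qquad \mathsf{Fix}^1_C(\psi,\chi)=\langle\!\langle C\rangle\!\rangle\chi\,\mathsf R\,\psi.$$

We give the semantics of strategic formulas in its standard fixed-point form [1]. Let $\|\varphi\|_M=\{s\mid M_s\models\varphi\}$.

**Definition 2.3 (Semantics).** Constants, variables, nominals and Boolean connectives have their usual meaning. The other clauses are as follows.

- $M_s\models @_\alpha\varphi$ iff $\alpha$ names a state $t$ and $M_t\models\varphi$.
- $\|\langle\!\langle C\rangle\!\rangle\mathsf X\varphi\|_M=Pre_C(\|\varphi\|_M)$.
- $\|\mathsf{Fix}^\eta_C(\psi,\chi)\|_M$ is the least (if $\eta=0$) or greatest (if $\eta=1$) fixed point of
$$\Gamma(Z)=\|\chi\|_M\cup\big(\|\psi\|_M\cap Pre_C(Z)\big).\tag{1}$$
- $M_s\models[\pi]\varphi$ iff $M'_s\models\varphi$, where $M'$ is obtained from $M$ as follows.
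  - The update $p_\alpha:=\psi$ makes $p$ true at the state named $\alpha$ if $M_s\models\psi$, and false there otherwise. It does nothing if $\alpha$ names no state.
  - The update $\alpha\xrightarrow{A}\beta$ makes the state named $\beta$ the $A$-successor of the state named $\alpha$. It does nothing unless both states exist.
  - The update $\oplus\alpha$ adds a state named only $\alpha$, at which all variables are false and all transitions are self-loops. It does nothing if $\alpha$ already names a state.

As in [10, Definition 2.9], the right-hand side of a substitution is evaluated at the *current* state.

**Remark 1.** We follow the truth definition of $\mathsf R$ in [10], which makes it a weak until. The more common release is obtained by replacing $\chi$ with $\chi\wedge\psi$ in (1). The two operators are interdefinable, and our results do not depend on the choice.

## 3 Patterns and Width

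To measure how many updated models a formula needs, we record which strategic choices can influence which subformulas.

Fix a formula $\varphi$. We work with *occurrences* of subformulas and updates in $\varphi$, including those inside right-hand sides of substitutions. In $[\pi]\chi$, the update $\pi$ *governs* $\chi$ and every occurrence inside $\chi$. A substitution does not govern its own right-hand side. An occurrence $o$ *reads* a substitution $p_\alpha:=\psi$ if that substitution governs $o$ and $p$ occurs in $o$ as an atomic subformula.

The *host* of an occurrence is the innermost strategic occurrence that properly contains it. If there is none, the host is an extra node called the *root*.

**Definition 3.1 (Rigid substitution).** A substitution is *rigid* if

- its host is the root, or
- its right-hand side is a Boolean combination of constants and formulas $@_\beta\chi$, and reads only rigid substitutions.

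This definition is by recursion from the outside in.

**Definition 3.2 (Pattern and width).** A *pattern* is a finite rooted tree with a set of *links* $z\rightsquigarrow x$, where $x$ is a proper ancestor of $z$ other than the root. For a node $y$, let
$$D(y)=\{x\mid x\text{ is a proper ancestor of }y\text{, and }z\rightsquigarrow^{+}x\text{ for some }z\text{ in the subtree of }y\}.$$
Here $\rightsquigarrow^+$ is the transitive closure, and the subtree of $y$ includes $y$. The *width* of the pattern is $\max_y|D(y)|$. Patterns are taken up to isomorphism.

**Definition 3.3 (Pattern of a formula).** The nodes of the pattern of $\varphi$ are the root and the strategic occurrences in $\varphi$. The parent of a strategic occurrence is its host. For $z\neq x$, there is a link $z\rightsquigarrow x$ iff some variable occurrence or right-hand side with host $z$ reads a non-rigid substitution with host $x$. The *width of $\varphi$* is the width of its pattern.

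The pattern and its width are computable in polynomial time.

**Example 3.4.** The following formulas have width $0$, since all their substitutions are rigid:

- all formulas of $\mathsf{ALAMB}$;
- all formulas with no substitution inside a strategic operator;
- all formulas in which every right-hand side is a constant or has the form $@_\beta\chi$.

In particular, the normative update of [10, Section 3.1] can be nested arbitrarily with the operators of $\mathsf{HATL}$ at width $0$. The formula
$$\varphi_n=\langle\!\langle\emptyset\rangle\!\rangle\mathsf G\Big(\mathit{left}\to[r^1_\alpha:=q_1;\dots;r^n_\alpha:=q_n]\,\langle\!\langle\emptyset\rangle\!\rangle\mathsf F\big(\mathit{right}\wedge\bigwedge_{i=1}^n(q_i\leftrightarrow @_\alpha r^i)\big)\Big)$$
stores $n$ facts about one state and compares them with a later state. Its only link goes from the inner strategic operator to the outer one, so it has width $1$ for every $n\geq1$.

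## 4 Expressivity

In this section $Agt$ and $Act$ are arbitrary but fixed. Two formulas are *equivalent*, written $\equiv$, if they have the same truth set in every model. We write $\mathsf L_1\approx\mathsf L_2$ if every formula of either language has an equivalent in the other.

We compare $\mathsf{LAMB}$ and $\mathsf{ALAMB}$ through a logic without updates. Let $\mathsf{JHATL}$ extend $\mathsf{HATL}$ with *jumps* $@_{\alpha\cdot A}\varphi$, where $A$ is a profile:
$$M_s\models @_{\alpha\cdot A}\varphi\quad\text{iff}\quad\alpha\text{ names a state }t\text{ and }M_{\tau(t,A)}\models\varphi.$$

**Theorem 4.1.** $\mathsf{LAMB}\approx\mathsf{ALAMB}\approx\mathsf{JHATL}$, *and the translations are effective.*

The proof relies on computing a fixed point with its value at one state pinned. The following lemma is a special case of Bekić's principle [5].

**Lemma 4.2.** *Let $\Gamma:2^S\to2^S$ be monotone, $a\in S$ and $\eta\in\{0,1\}$. Put $\Gamma_0(Z)=\Gamma(Z)\setminus\{a\}$ and $\Gamma_1(Z)=\Gamma(Z)\cup\{a\}$. Let $W,W_0,W_1$ be the least (if $\eta=0$) or greatest (if $\eta=1$) fixed points of $\Gamma,\Gamma_0,\Gamma_1$. Then:*

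1. *$W=W_1$ if $a\in W$, and $W=W_0$ otherwise;*
2. *$a\in W$ iff $a\in\Gamma(W_\eta)$.*

*Proof.* We have $W_0\subseteq W\subseteq W_1$, because the three maps are ordered pointwise.

Let $\eta=0$. If $a\notin\Gamma(W_0)$, then $W_0$ is a fixed point of $\Gamma$. Hence $W=W_0$ and $a\notin W$. If $a\in\Gamma(W_0)$, then $a\in\Gamma(W)=W$. Hence $W$ is a fixed point of $\Gamma_1$, and $W=W_1$.

Let $\eta=1$. If $a\in\Gamma(W_1)$, then $W_1$ is a fixed point of $\Gamma$. Hence $W=W_1$ and $a\in W$. Otherwise $a\notin\Gamma(W)=W$. Hence $W$ is a fixed point of $\Gamma_0$, and $W=W_0$. ∎

If $\alpha$ names $a$ and $\Gamma$ is the map (1), then $W_0$ and $W_1$ are the truth sets of
$$\mathsf{Pin}^{\eta}_{C,0}(\psi,\chi)=\mathsf{Fix}^\eta_C(\psi\wedge\neg\alpha,\ \chi\wedge\neg\alpha),\qquad \mathsf{Pin}^{\eta}_{C,1}(\psi,\chi)=\mathsf{Fix}^\eta_C(\psi,\ \chi\vee\alpha).$$
We will use the following observation twice.

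> $(*)$ Once the truth sets of $\psi$ and $\chi$ are given, $\Gamma_0$ and $\Gamma_1$ do not depend on the transitions leaving $a$.

**Lemma 4.3.** *Every $\mathsf{LAMB}$ formula has an equivalent in $\mathsf{JHATL}$.*

*Proof.* We remove updates from the inside out. It suffices to translate $[\pi]\varphi$ when $\varphi$, and the right-hand side of $\pi$ if there is one, belong to $\mathsf{JHATL}$.

*Substitution.* Much as in [10, Theorem 4.1], we have
$$[p_\alpha:=\psi]\varphi\equiv\mathrm{if}\big(\psi,\ \varphi[p/(p\vee\alpha)],\ \varphi[p/(p\wedge\neg\alpha)]\big).$$
Indeed, the new truth set of $p$ is the old truth set of $p\vee\alpha$ or of $p\wedge\neg\alpha$, according to the current value of $\psi$. This also holds when $\alpha$ names no state.

*Arrow update.* Let $\pi$ be $\alpha\xrightarrow{A}\beta$. Suppose that both nominals name states of $M$, with $\alpha$ naming $a$, and let $M'$ be the updated model. We define $\varphi'$ by induction so that $\|\varphi'\|_M=\|\varphi\|_{M'}$.

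The translation leaves constants, variables and nominals unchanged. It commutes with Boolean connectives, with $@_\gamma$, and with $@_{\gamma\cdot B}$ for $B\neq A$. For the remaining jumps, put
$$(@_{\gamma\cdot A}\psi)'=\mathrm{if}(@_\gamma\alpha,\ @_\beta\psi',\ @_{\gamma\cdot A}\psi').$$
These clauses are correct by the definition of $M'$.

Let $\mathsf J_A$ be the operator $@_\beta$, and let $\mathsf J_B$ be $@_{\alpha\cdot B}$ for $B\neq A$. Define
$$\mathrm{step}_C(\theta)=\bigvee_{E\in Act^C}\ \bigwedge_{B\text{ extends }E}\mathsf J_B\,\theta.$$
At any state of $M$, this formula says that $a\in Pre_C(\|\theta\|_M)$, with $Pre_C$ computed in $M'$. All other states have the same transitions in both models. So we may put
$$(\langle\!\langle C\rangle\!\rangle\mathsf X\psi)'=\mathrm{if}\big(\alpha,\ \mathrm{step}_C(\psi'),\ \langle\!\langle C\rangle\!\rangle\mathsf X\psi'\big).$$

For $\mathsf{Fix}^\eta_C(\psi,\chi)$, let $\Gamma$ be its map (1) in $M'$, and let $\omega_i=\mathsf{Pin}^\eta_{C,i}(\psi',\chi')$. By induction and $(*)$, we have $\|\omega_i\|_M=W_i$. Put
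$$\mathsf{Fix}^\eta_C(\psi,\chi)'=\mathrm{if}\big(@_\alpha\chi'\vee(@_\alpha\psi'\wedge\mathrm{step}_C(\omega_\eta)),\ \omega_1,\ \omega_0\big).$$
The condition expresses $a\in\Gamma(W_\eta)$, so this clause is correct by Lemma 4.2. Altogether,
$$[\alpha\xrightarrow{A}\beta]\varphi\equiv\mathrm{if}(@_\alpha\top\wedge @_\beta\top,\ \varphi',\ \varphi).$$

*State creation.* Let $\pi$ be $\oplus\alpha$. Suppose that $\alpha$ names no state of $M$, and let $M'$ be $M$ with the new state $t$. No transition connects $t$ with an old state, and $\varphi$ contains no update that could add one. We define $\varphi^{\rm old}$ and $\varphi^{\rm new}$ so that, for every state $s$ of $M$,
$$M_s\models\varphi^{\rm old}\text{ iff }M'_s\models\varphi,\qquad M_s\models\varphi^{\rm new}\text{ iff }M'_t\models\varphi.$$
Both translations leave constants unchanged and commute with Boolean connectives. The other clauses are in the table, where $\gamma\neq\alpha$.

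| $\varphi$ | $\varphi^{\rm old}$ | $\varphi^{\rm new}$ |
|---|---|---|
| $p$ or $\gamma$ | $\varphi$ | $\bot$ |
| $\alpha$ | $\bot$ | $\top$ |
| $@_\alpha\psi$ or $@_{\alpha\cdot B}\psi$ | $\psi^{\rm new}$ | $\psi^{\rm new}$ |
| $@_\gamma\psi$ | $@_\gamma\psi^{\rm old}$ | $@_\gamma\psi^{\rm old}$ |
| $@_{\gamma\cdot B}\psi$ | $@_{\gamma\cdot B}\psi^{\rm old}$ | $@_{\gamma\cdot B}\psi^{\rm old}$ |
| $\langle\!\langle C\rangle\!\rangle\mathsf X\psi$ | $\langle\!\langle C\rangle\!\rangle\mathsf X\psi^{\rm old}$ | $\psi^{\rm new}$ |
| $\mathsf{Fix}^0_C(\psi,\chi)$ | $\mathsf{Fix}^0_C(\psi^{\rm old},\chi^{\rm old})$ | $\chi^{\rm new}$ |
| $\mathsf{Fix}^1_C(\psi,\chi)$ | $\mathsf{Fix}^1_C(\psi^{\rm old},\chi^{\rm old})$ | $\chi^{\rm new}\vee\psi^{\rm new}$ |

Correctness follows by simultaneous induction. The strategic cases use that the old states are closed under transitions, and that $t\in Pre_C(Z)$ iff $t\in Z$. Hence $[\oplus\alpha]\varphi\equiv\mathrm{if}(@_\alpha\top,\ \varphi,\ \varphi^{\rm old})$. ∎

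For the converse, we isolate the $A$-transition of a named state by redirecting all its other transitions. This may change the truth of the formula that we want to test. We therefore first make that formula insensitive to the change.

**Lemma 4.4.** *Every $\mathsf{JHATL}$ formula has an equivalent in $\mathsf{ALAMB}$.*

*Proof.* We use induction on formulas. The only non-trivial case is $@_{\alpha\cdot A}\varphi$. Let $\Sigma$ be the set of subformulas of $\varphi$. For $H\subseteq\Sigma$, let $h(\xi)=1$ if $\xi\in H$, and $h(\xi)=0$ otherwise. We identify $1,0$ with $\top,\bot$.

For $\xi\in\Sigma$ we define $\xi^H\in\mathsf{HATL}$. The translation leaves constants, variables and nominals unchanged, and commutes with Boolean connectives. In the other cases,
$$\xi^H=\begin{cases}
h(\xi)&\text{if }\xi\text{ is }@_\gamma\psi\text{ or }@_{\gamma\cdot B}\psi,\\
\mathrm{if}\big(\alpha,\ h(\xi),\ \langle\!\langle C\rangle\!\rangle\mathsf X\psi^H\big)&\text{if }\xi=\langle\!\langle C\rangle\!\rangle\mathsf X\psi,\\
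\mathsf{Pin}^\eta_{C,h(\xi)}(\psi^H,\chi^H)&\text{if }\xi=\mathsf{Fix}^\eta_C(\psi,\chi).
\end{cases}$$

Suppose that $\alpha$ names $a$ in $M$ and that $H=\{\xi\in\Sigma\mid M_a\models\xi\}$. If $M'$ differs from $M$ only in transitions leaving $a$, then
$$\|\xi^H\|_{M'}=\|\xi\|_M\quad\text{for all }\xi\in\Sigma.\tag{2}$$
This follows by induction on $\xi$. In the first case above, the truth of $\xi$ does not depend on the state. In the second, $h(\xi)$ is the correct value at $a$, and the transitions at other states are unchanged. The third case follows from Lemma 4.2(1) and $(*)$.

Let $\rho$ be the sequence of updates $\alpha\xrightarrow{B}\alpha$ for all profiles $B\neq A$. Let $C_H=\emptyset$ if $\varphi\in H$, and $C_H=Agt$ otherwise. We claim that
$$@_{\alpha\cdot A}\varphi\equiv\bigvee_{H\subseteq\Sigma}@_\alpha\Big(\bigwedge_{\xi\in H}\xi\ \wedge\bigwedge_{\xi\in\Sigma\setminus H}\neg\xi\ \wedge\ [\rho]\langle\!\langle C_H\rangle\!\rangle\mathsf X\varphi^H\Big).\tag{3}$$

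Both sides are false if $\alpha$ names no state. Otherwise, the first two conjunctions select the set $H$ used in (2). After $\rho$, the successors of $a$ are $t=\tau(a,A)$ and possibly $a$ itself.

- If $\varphi\in H$, then $a$ satisfies $\varphi^H$ after $\rho$. So all successors satisfy $\varphi^H$ iff $t$ does.
- If $\varphi\notin H$, then $a$ does not satisfy $\varphi^H$ after $\rho$. So some successor satisfies $\varphi^H$ iff $t$ does.

By (2), in both cases the last conjunct holds iff $M_t\models\varphi$. This proves (3). It remains to replace each $\xi$ in the first two conjunctions by its $\mathsf{ALAMB}$ equivalent, which exists by induction. ∎

Lemmas 4.3 and 4.4, together with $\mathsf{ALAMB}\subseteq\mathsf{LAMB}$, prove Theorem 4.1. The next result shows, without any complexity assumption, that the translation cannot have polynomial size.

**Theorem 4.5.** *The formula $\varphi_n\in\mathsf{SLAMB}$ of Example 3.4 has width $1$ and $O(n)$ symbols. Every equivalent $\mathsf{ALAMB}$ formula has at least $2^{n-1}$ symbols.*

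*Proof.* Let $\theta\in\mathsf{ALAMB}$ be equivalent to $\varphi_n$. For $I,J\subseteq\{0,1\}^n$, let $M(I,J)$ be a path consisting of, in order:

- a state $a$ named $\alpha$;
- one state for each vector in $I$, labelled $\mathit{left}$;
- a separator $c$;
- one state for each vector in $J$, labelled $\mathit{right}$.

Vectors are listed lexicographically, and each gives the values of $q_1,\dots,q_n$ at its state. No other variables are true. Every profile leads to the next state, and the last state loops. States other than $a$ have names that do not occur in $\theta$. Then $M(I,J)_a\models\varphi_n$ iff $I\subseteq J$.

In these models, an update in $\theta$ either does nothing or turns a transition at $a$ into a self-loop. For an occurrence $o$ in $\theta$, let $M(I,J)^o$ be the result of the updates governing $o$. The set of profiles that loop at $a$ in this model depends only on $o$.

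The *signature* of $I$ lists, for every occurrence $o$, its truth values at $a$ and at $c$ in $M(I,I)^o$. There are at most $4^{|\theta|}$ signatures. Suppose that distinct sets $I,J$ have the same signature, and assume without loss of generality that $I\not\subseteq J$.

We claim that the values of $o$ in $M(I,J)^o$ agree with those in $M(I,I)^o$ up to and including $c$, and with those in $M(J,J)^o$ from $c$ onwards. We use induction on $o$.

- Atomic formulas, Boolean connectives and updates are immediate.
- A formula $@_\beta\psi$ with $\beta\neq\alpha$ is false in all three models.
- The value of $@_\alpha\psi$ is that of $\psi$ at $a$. It is the same in all three models, by induction and equality of signatures.
- Let $o$ be strategic. The part from $c$ onwards is closed under transitions, so there $o$ has the same values as in $M(J,J)^o$. By equality of signatures, its value at $c$ also agrees with $M(I,I)^o$. Its values before $c$ are determined by its value at $c$ and the values of its arguments up to and including $c$. This is clear for $\mathsf X$. For fixed points it follows from Lemma 4.2(1), pinning at $c$.

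Thus $M(I,J)_a\models\theta$, a contradiction. So $4^{|\theta|}\geq2^{2^n}$. ∎

## 5 Model Checking

The *model checking problem* asks, given $M$, $s$ and $\varphi$, whether $M_s\models\varphi$. Our upper bounds allow $Agt$ and $Act$ to be part of the input. Our lower bounds use one agent and at most two actions. Running times refer to a random access machine.

### 5.1 The Full Logic

Fix an input $M,s,\varphi$. Let $o$ be an occurrence in $\varphi$, and let $b$ assign a truth value to each substitution governing $o$. We write $M^{o,b}$ for the result of executing the updates governing $o$, from the outermost to the innermost, where each substitution $u$ writes the value $b(u)$. We identify a created state with the update occurrence that creates it. Two facts will be used.

- **(F1)** The states, transitions and names of $M^{o,b}$ do not depend on $b$. There are at most $N=|S|+|\varphi|$ states.
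- **(F2)** The truth set of $o$ in $M^{o,b}$ depends on $b$ only through the substitutions that $o$ reads.

Fact (F1) holds because substitutions change only variables, and the other updates do not inspect variables. For (F2), induction on formulas shows that truth is unaffected by the valuation of a variable that does not occur as an atomic subformula.

Algorithm 1 decides whether $o$ holds at state $t$ of $M^{o,b}$. The initial call is $\mathrm{MC}(\varphi,\emptyset,s)$.

**Algorithm 1.** Model checking $\mathsf{LAMB}$

```
 1  procedure MC(o, b, t)
 2    case o is a constant, a variable or a nominal:
 3      return its value at t in M^{o,b}
 4    case o = ¬ψ:     return not MC(ψ, b, t)
 5    case o = ψ ∧ χ:  return MC(ψ, b, t) and MC(χ, b, t)
 6    case o = @_α ψ:
 7      if α names a state t' of M^{o,b} then return MC(ψ, b, t')
 8      else return false
 9    case o = [u]χ, where u is a substitution with right-hand side ψ:
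10      return MC(χ, b ∪ {u ↦ MC(ψ, b, t)}, t)
11    case o = [π]χ, where π is another update:  return MC(χ, b, t)
12    case o is strategic:
13      key := the restriction of b to the substitutions read by o
14      if Table[o, key] is undefined then
15        for each argument ψ of o and each state t' of M^{o,b}:
16          compute MC(ψ, b, t')
17        Table[o, key] := the truth set of o obtained from these values
18      return whether t ∈ Table[o, key]
```

Correctness follows by induction on $o$, and (F2) justifies the reuse of table entries. Line 17 evaluates a single $\mathsf{ATL}$ operator on given sets of states. This takes time linear in the number of transitions [1].

**Theorem 5.1.** *Model checking $\mathsf{LAMB}$ is PSPACE-complete. Hardness holds for $\mathsf{SLAMB}$ with $\mathsf X$ as the only temporal operator, over a fixed model with two states, one agent and two actions.*

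*Proof.* Run Algorithm 1 without retaining table entries between calls. The recursion has depth at most $|\varphi|$, and each level uses polynomial space.

For hardness we reduce from the truth of quantified Boolean formulas, which is PSPACE-complete [17]. Let $M$ have states $s_0,s_1$, named $\alpha,\beta$ respectively. Action $i\in\{0,1\}$ leads to $s_i$ from either state, and all variables are false. Given $\Psi=Q_1x_1\dots Q_nx_n\,\Phi(x_1,\dots,x_n)$, put
$$\psi_{n+1}=@_\alpha\Phi(p^1,\dots,p^n),\qquad\psi_i=\langle\!\langle C_i\rangle\!\rangle\mathsf X\,[p^i_\alpha:=\beta]\,\psi_{i+1},$$
where $C_i=\{1\}$ if $Q_i=\exists$, and $C_i=\emptyset$ if $Q_i=\forall$.

The operator $\langle\!\langle C_i\rangle\!\rangle\mathsf X$ applies $Q_i$ to the two successors. At $s_0$ the substitution makes $p^i$ false at $s_0$, and at $s_1$ it makes $p^i$ true at $s_0$. Suppose that $p^1,\dots,p^{i-1}$ have the values $v_1,\dots,v_{i-1}$ at $s_0$. By downward induction on $i$, the formula $\psi_i$ holds at either state iff
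$$Q_ix_i\dots Q_nx_n\,\Phi(v_1,\dots,v_{i-1},x_i,\dots,x_n)$$
is true. Hence $M_{s_0}\models\psi_1$ iff $\Psi$ is true. ∎

**Remark 2.** The argument for [10, Theorem 5.1] bounds the number of updated models by $|\varphi|$. In the reduction above, $\psi_{n+1}$ is evaluated in $2^n$ different models. If right-hand sides were instead evaluated at the state being modified, every substitution would amount to $p_\alpha:=@_\alpha\psi$, and every formula would have width $0$.

### 5.2 Formulas of Bounded Width

**Lemma 5.2.** *For each strategic occurrence $y$, at most $N^{|D(y)|}$ keys arise in a run of Algorithm 1.*

*Proof.* Consider a call on $y$. Its call stack follows the branch of the syntax tree from $\varphi$ to $y$. For each non-root proper ancestor $x$ of $y$ in the pattern, let $g(x)$ be the state currently chosen in line 15 of the call on $x$. Put $g(\text{root})=s$. It suffices to show that two calls on $y$ whose functions $g$ agree on $D(y)$ have the same key.

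Let $U$ be the set of substitutions governing $y$ that are rigid or have their host in $D(y)$. We show, from the outside in, that each $u\in U$ writes the same value in both calls. Let $u$ have host $x$ and right-hand side $\psi$.

First, every substitution $v$ read by $\psi$ governs $u$ and belongs to $U$. There are three cases.

- If $x$ is the root, then the host of $v$ is also the root, so $v$ is rigid.
- If $u$ is rigid by the second clause of Definition 3.1, then $v$ is rigid by that clause.
- If $x\in D(y)$, then $v$ is rigid, or has host $x$, or has a host $x'$ with $x\rightsquigarrow x'$. In the last case $x'\in D(y)$, since $D(y)$ is closed under links.

By induction and (F2), $\psi$ has the same truth set in both calls.

If $u$ is rigid by the second clause, the value of $\psi$ does not depend on the state, and we are done. Otherwise $x$ is the root or lies in $D(y)$, so $g(x)$ is the same in both calls. The formula $\psi$ is evaluated at the state named by the last $@$-operator on the branch between $x$ and $u$, or at $g(x)$ if there is no such operator. By (F1) this is the same state in both calls. So $u$ writes the same value.

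Finally, every substitution $v$ read by $y$ belongs to $U$. Indeed, suppose that $v$ is non-rigid. Its host $x$ is a proper ancestor of $y$. Some variable occurrence inside $y$ reads $v$, and its host $z$ lies in the subtree of $y$. Thus $z\rightsquigarrow x$, and $x\in D(y)$. ∎

**Proposition 5.3.** *A formula $\varphi$ of width $k$ with $m$ substitutions can be checked in time*
$$\min\{(|S|+|\varphi|)^k,\ 2^m\}\cdot|M|\cdot|\varphi|^{O(1)},$$
*where the constant in the exponent is absolute. In particular, the time is linear in $|M|$ for formulas of width $0$, and also for every fixed $\mathsf{LAMB}$ formula.*

*Proof.* Let $K=\min\{N^k,2^m\}$. A key has at most $m$ bits, so by Lemma 5.2 at most $|\varphi|K$ table entries are filled.

We first store the truth sets in $M$ of the variables and nominals of $\varphi$ in arrays. We represent $M^{o,b}$ by $M$ and a list of at most $|\varphi|$ changes, and we index the table by a trie. Each call then costs $|\varphi|^{O(1)}$, apart from its recursive calls and lines 15–17.

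Filling an entry for $y$ makes at most $N|\varphi|$ calls on occurrences hosted by $y$. The work of filling other entries is charged to those entries. Line 17 concerns a model with at most $N|Act|^{|Agt|}\leq|M|(1+|\varphi|)$ transitions. So each entry costs $|M|\cdot|\varphi|^{O(1)}$. Occurrences hosted by the root are called at most once each. ∎

### 5.3 The Tractability Frontier

We now show that *every* pattern of large width supports hard instances. We use two standard hypotheses [13], where $n$ is the number of variables.

- **ETH:** there is $\delta>0$ such that 3-SAT cannot be solved in time $O(2^{\delta n})$.
- **SETH:** for every $\delta<1$ there is $q$ such that $q$-SAT cannot be solved in time $O(2^{\delta n})$.

The reduction splits the variables into groups and lists the partial assignments, following Williams [19] and Pătraşcu and Williams [16]. Our task is to fit this into an arbitrary prescribed pattern.

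**Lemma 5.4.** *Fix a pattern $T$ of width $k$ with at least one non-root node. From a CNF $\Phi$ with $n$ variables and $d\geq1$ clauses, one can construct in time $2^{n/(k+1)}\mathrm{poly}(n+d)$ a model $M$ with one agent and two actions, a state $a$, and $\varphi\in\mathsf{SLAMB}$ such that:*

1. *the pattern of $\varphi$ is $T$;*
2. *$|M|=O(d\,2^{n/(k+1)})$ and $|\varphi|=O(d)$, with constants depending on $T$;*
3. *$M_a\models\varphi$ iff $\Phi$ is satisfiable.*

*Proof.* Choose a non-root node $y$ with $D(y)=\{x_1,\dots,x_k\}$ of size $k$. Let $c_1,\dots,c_d$ be the clauses. Split the variables into groups $V_1,\dots,V_{k+1}$, each of size at most $\lceil n/(k+1)\rceil$. A partial assignment *satisfies* a clause if it makes one of its literals true.

*The model.* It has the following parts.

- There is a sink $a$, named $\alpha$.
- For each $i\leq k$, there is a directed cycle whose states are the assignments $f$ to $V_i$. One of them is named $\beta_i$. The variable $q_j$ holds at $f$ iff $f$ satisfies $c_j$.
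- There is a directed cycle of states $h_f$, one for each assignment $f$ to $V_{k+1}$. One of them is named $\gamma$. From each $h_f$ there is also a path
$$h_f\to(f,1)\to\dots\to(f,d)\to a.$$
The variable $e_j$ holds at $(f,j)$ iff $f$ does *not* satisfy $c_j$.

No other variables are true, and the remaining states receive fresh names. Each state has one or two successors, so two actions suffice.

*The formula.* For each non-root node $z$ and each $j\leq d$, take a fresh variable $r^{z,j}$. Let $\pi_z$ be the sequence of substitutions
$$r^{z,j}_\alpha:=q_j\vee\bigvee_{z\rightsquigarrow x}@_\alpha r^{x,j}\qquad(j=1,\dots,d).$$
From the leaves upwards, define
$$\chi_z=[\pi_z]\Big(\bigvee_{j=1}^d(e_j\wedge @_\alpha r^{z,j})\ \vee\bigvee_{z'\text{ child of }z}\theta_{z'}\Big),$$
$$\theta_z=\begin{cases}
@_{\beta_i}\langle\!\langle\{1\}\rangle\!\rangle\,\top\,\mathsf U\,\chi_z&\text{if }z=x_i,\\
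@_\gamma\langle\!\langle\{1\}\rangle\!\rangle\,\big((\bigvee_je_j)\to\chi_y\big)\,\mathsf U\,\alpha&\text{if }z=y,\\
\langle\!\langle\{1\}\rangle\!\rangle\,\bot\,\mathsf U\,\chi_z&\text{otherwise.}
\end{cases}$$
Let $\varphi$ be the disjunction of $\theta_z$ over the children $z$ of the root. Claim 2 and the construction time are immediate.

*The pattern.* There is exactly one strategic occurrence for each non-root node, and these are nested as in $T$. The substitutions in $\pi_z$ have host $z$. They are non-rigid because of the disjunct $q_j$. The variables $q_j$ and $e_j$ are never assigned. A variable $r^{x,j}$ occurs as a subformula with host $z$ exactly when $x=z$ or $z\rightsquigarrow x$ in $T$. Right-hand sides contain no strategic operators, so they create no further links. This proves Claim 1.

*Correctness.* Call the nodes other than the root, $x_1,\dots,x_k$ and $y$ *idle*. For idle $z$, the formula $\theta_z$ is equivalent to $\chi_z$, so it does not move the state of evaluation. At $x_i$, the formula chooses existentially an assignment $f_i$ to $V_i$.

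Follow the branch from the root to $y$, starting at $a$. For each non-root proper ancestor $z$ of $y$, the formula $\chi_z$ is evaluated at $a$ or at one of the chosen states $f_i$. No $e_j$ holds there, so its first disjunction is false. Every subtree that leaves the branch above $y$ consists of idle nodes, so its formula is false for the same reason. Hence $M_a\models\varphi$ iff there are choices $f_1,\dots,f_k$ such that $\theta_y$ holds after the substitutions along the branch.

Fix $f_1,\dots,f_k$, and evaluate $\chi_y$ at a state labelled $e_j$. This state carries no other $e$-variable and no $q$-variable. All proper descendants of $y$ are idle. So $\chi_y$ holds iff $\pi_z$ sets $r^{z,j}$ to true for some $z$ in the subtree of $y$.

By induction along a branch, $\pi_z$ sets $r^{z,j}$ to true iff $q_j$ holds at the state where $\pi_x$ is executed, for $x=z$ or for some $x$ with $z\rightsquigarrow^+x$. Among these states, only $f_1,\dots,f_k$ can carry $q_j$. So if $\chi_y$ holds, then some $f_i$ satisfies $c_j$. Conversely, suppose that $f_i$ satisfies $c_j$. Since $x_i\in D(y)$, some $z$ in the subtree of $y$ has $z\rightsquigarrow^+x_i$, and thus $\chi_y$ holds.

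A play from the state named $\gamma$ that reaches $a$ follows the cycle and then one of the paths $(f,1),\dots,(f,d)$, and every $f$ can be chosen. Therefore $\theta_y$ holds iff there is an assignment $f$ to $V_{k+1}$ such that every clause not satisfied by $f$ is satisfied by some $f_i$. This proves Claim 3. ∎

For a class $\mathcal T$ of patterns, let $\mathrm{MC}[\mathcal T]$ be the model checking problem under the promise that the pattern of the input formula belongs to $\mathcal T$. We assume no closure or computability property of $\mathcal T$.

**Theorem 5.5.** *Let $\mathcal T$ be a non-empty class of patterns.*

1. *If $\mathcal T$ has bounded width, then $\mathrm{MC}[\mathcal T]$ is P-complete. If the bound is $k$, it can be solved in time $|M|^{k+1}\mathrm{poly}(|\varphi|)$, where the polynomial depends on $k$.*
2. *Assume ETH. If $\mathcal T$ has unbounded width, then $\mathrm{MC}[\mathcal T]$ cannot be solved in polynomial time.*
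3. *Assume SETH. If $\mathcal T$ contains a pattern of width $k\geq1$, then $\mathrm{MC}[\mathcal T]$ cannot be solved in time $|M|^{k+1-\varepsilon}\mathrm{poly}(|\varphi|)$ for any $\varepsilon>0$.*

*All lower bounds hold already for $\mathsf{SLAMB}$ with one agent and two actions.*

*Proof.* (1) The upper bound follows from Proposition 5.3. For hardness, we reduce from the circuit value problem, which is P-complete under logspace reductions [14].

Fix $T\in\mathcal T$ and a formula $\theta\in\mathsf{SLAMB}$ with pattern $T$. Lemma 5.4 provides one, unless $T$ consists only of the root, in which case we take $\top$. Let a circuit have gates $1,\dots,\ell$ in topological order, with output gate $\ell$. Let $\psi_i$ be the constant value of gate $i$ if it is an input. Otherwise let $\psi_i$ apply the operation of gate $i$ to the variables $p^j$ of its predecessors. In a one-state model whose state is named $\alpha$, the formula
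$$\big([p^1_\alpha:=\psi_1;\dots;p^\ell_\alpha:=\psi_\ell]\,p^\ell\big)\wedge(\top\vee\theta)$$
holds iff the circuit outputs true. Its first conjunct adds no nodes or links, so its pattern is $T$.

(2) Suppose that $\mathrm{MC}[\mathcal T]$ can be solved in time $O((|M|+|\varphi|)^c)$ with $c\geq1$. For each positive width $k$ occurring in $\mathcal T$, Lemma 5.4 gives an algorithm for 3-SAT with running time $2^{cn/(k+1)}\mathrm{poly}(n)$. Since $k$ can be arbitrarily large, this contradicts ETH.

(3) We may assume that $\varepsilon\leq1$. By Lemma 5.4, such an algorithm decides satisfiability of arbitrary CNFs in time
$$\big(2^{n/(k+1)}+2^{(1-\varepsilon/(k+1))n}\big)\,\mathrm{poly}(n+d).$$
As $k\geq1$, both coefficients of $n$ in the exponents are below $1$. They do not depend on the length of the clauses, so this contradicts SETH. ∎

### 5.4 Bounded Synthesis

The *bounded synthesis problem* asks, given $M_s$, $\varphi$ and $n$, whether $M_s\models[\pi]\varphi$ for some sequence $\pi$ of updates of total size at most $n$. It is stated to be NP-complete in [10, Proposition 3.2], with an upper bound that relies on polynomial model checking.

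**Corollary 5.6.** *With $n$ given in unary, bounded synthesis for $\mathsf{LAMB}$ is PSPACE-complete. For each fixed $k$, it is NP-complete for goals of width at most $k$.*

*Proof.* Each right-hand side in $\pi$ can be replaced by the constant that it evaluates to, without increasing the size. So we can guess a sequence with constant right-hand sides, compute the updated model in polynomial time, and check $\varphi$. Theorems 5.1 and 5.5(1) give the two upper bounds. The NP-hardness proof of [10, Proposition 3.2] uses propositional goals, which have width $0$.

For PSPACE-hardness, take $M$ and $\psi_1$ from the proof of Theorem 5.1. Prefix $\psi_1$ with the four arrow updates that restore the transitions of $s_0$ and $s_1$. No update changes the names of these states, created states become unreachable, and each $p^i$ is overwritten at $s_0$ before it is tested. After any sequence $\pi$, the resulting goal therefore holds at $s_0$ iff $\Psi$ is true. Take $n$ to be the size of one arrow update. ∎

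## 6 Related Work

*Strategic reasoning with updates.* The closest work is [10]. It proves $\mathsf{HATL}\approx\mathsf{SLAMB}$ and separates $\mathsf{HATL}$ from $\mathsf{ALAMB}$. Its appendix proves PSPACE-completeness for $\mathsf{LAMB}$ extended with a choice between updates. The reduction in our Theorem 5.1 stores truth values in the same way, but obtains the choices from next-time operators. The later logic ATL-D [11] grants and revokes actions and has a P-complete model checking problem. Its updates do not depend on the state of evaluation, so our hardness argument does not apply to it. In [6], players modify a graph during a play, and model checking is PSPACE-complete for the deletion and the construction logics.

*Hybrid and dynamic modal logics.* Remembering information about visited states is a known source of PSPACE-hardness. Examples are hybrid logic with a binder [9], memory logics [3] and relation-changing logics [2]. Theorem 5.1 is an instance of this phenomenon. Modal logics with operators that change labels and edges and add states were studied in [4]. In Theorem 4.1 we also have to handle strategic fixed points, for which we use Bekić's principle [5]. Comparing $n$-bit labels at two positions is a standard way of proving succinctness bounds, as in [8].

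*Width and fine-grained complexity.* Our upper bound is modelled on the evaluation of first-order queries with boundedly many variables [18]. Classifications of tractability by a structural width are known for conjunctive queries of bounded arity [12] and for graph-like classes of first-order sentences [7]. Nakamura and Uezato [15] give a fine-grained dichotomy for bounded-variable queries. The width used here measures the flow of information through substitutions between strategic operators. The splitting of variables in Lemma 5.4 comes from [16, 19].

## 7 Discussion & Conclusion

Model checking $\mathsf{LAMB}$ is PSPACE-complete, and the source of hardness is substitutions that carry information between strategic operators. Under ETH, bounded width is exactly the condition on a class of patterns that gives polynomial time. Under SETH, a positive width also determines the exponent of the model size. For fixed agents and actions, width $0$ suffices to express every property definable in $\mathsf{LAMB}$, and arrow updates alone suffice as well.

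Several questions remain open. We have not matched the exponential lower bound of Theorem 4.5, since our translation into $\mathsf{ALAMB}$ repeats exponential constructions. We do not know whether each increase in width gives an exponential gain in succinctness. Finally, Theorem 4.1 reduces the satisfiability problem for $\mathsf{LAMB}$, raised in [10], to that of the update-free logic $\mathsf{JHATL}$, but we have not determined its complexity.
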